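# THE POLYNOMIAL PIECES OF THE INTERSECTION VOLUME OF POLYTOPES

Claude

*Autonomous unpublished manuscript*

#### Abstract

When $k$ convex polytopes in $\mathbb R^d$, $d\ge2$, are translated, the volume of their intersection is piecewise polynomial of degree at most $d$, and its $d$th root is concave on its support. We ask which polynomials occur as pieces. For two polytopes we prove a local converse. A polynomial of degree at most $d$ occurs near any point where it is positive and its $d$th root has negative definite Hessian. For every $k\ge3$ this fails, because the mixed second derivatives obey a further inequality. For $k>d$, moreover, certain alternating sums of coefficients are always integers, and we show that these are the only equations on the coefficients. As an application, the maximum intersection volume of rational polytopes has algebraic degree at most $(d-1)^{d(k-1)}$, and this bound is attained. Already for two polytopes in $\mathbb R^3$, the maximum need not be expressible by radicals.

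Key words: polytope, intersection volume, cross covariogram, realization problem, algebraic degree

Mathematics Subject Classification: 52A38, 52B11, 52B55

## 1 Introduction

Fix a convex polygon in the plane and slide a second one over it. As long as the same pairs of edges cross, the common area is a quadratic polynomial in the translation vector. Here we consider the inverse problem, in any dimension and for any number of polytopes. Given a polynomial, can we find polytopes whose intersection volume agrees with it for all small translations?

A simple example shows what can go wrong. Fix the square $[0,2]^2$, and translate the rectangles $[-3,1]\times[-3,3]$ and $[-3,3]\times[-3,1]$ by small vectors $(x_2,y_2)$ and $(x_3,y_3)$. The common area is $(1+x_2)(1+y_3)$. The coefficient of $x_2y_3$ minus that of $y_2x_3$ equals $1$. We will see that this difference is an integer for any three convex polygons.

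In 2007, Fukuda and Uno [7] showed that the intersection volume of $k$ convex polytopes in $\mathbb R^d$ is piecewise polynomial of degree at most $d$, with concave $d$th root. They deduced that its maximum can be approximated in oracle polynomial time. The same two properties underlie the exact algorithms in the plane [3, 6, 11] and the algorithm with additive error in higher dimensions [1]. For two bodies the function is called the cross covariogram. Bianchi [4] studied when it determines a pair of polygons, and Bianchi, Burchard and Lin [5] studied when the concavity is strict. We know of no work on which polynomials occur.

The closest known problem is the realization of a form as the volume polynomial $\operatorname{vol}(t_1K_1+\dots+t_nK_n)$ of convex bodies. Shephard [15] solved it for $n=2$, and [10] surveys its present state. In that problem the facets may move at independent speeds. In ours, all facets of one polytope move rigidly together.

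In this paper, we first show that for two polytopes, degree and concavity tell the whole local story, apart from the boundary case where the Hessian of the $d$th root is singular. For three or more polytopes we find two new obstructions, an integrality condition and an inequality, and we show that there are no further equations. Finally, we determine the largest algebraic degree of the maximum volume for rational input. It follows that for $d\ge3$ no algorithm using only arithmetic operations, comparisons and root extractions computes the maximum exactly. This use of Galois theory in geometric optimization goes back to Bajaj [2].

Section 2 fixes notation and gives a formula for mixed derivatives. The realization theorem is proved in Section 3 for $d\ge3$ and in Section 4 for $d=2$. Section 5 treats three or more polytopes, and Section 6 the algebraic degree.

## 2 Preliminaries

We refer to [14] for basic convex geometry. Throughout, $d\ge2$ and $k\ge2$, and input polytopes are convex and full dimensional. For polytopes $P_1,\dots,P_k$ in $\mathbb R^d$ and $h=(h_2,\dots,h_k)\in(\mathbb R^d)^{k-1}$, the *volume function* is
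$$\operatorname{vol}(h)=\operatorname{vol}\bigl(P_1\cap(P_2+h_2)\cap\dots\cap(P_k+h_k)\bigr).$$
We put $h_1=0$. In constructions we allow unbounded polyhedra with bounded intersection, since cutting them by a large cube does not change the volume function near $0$.

**Property 2.1** ([7, Theorems 3.3 and 4.11]) *The $d$th root of the volume function is concave on the convex set where the intersection is nonempty. There is a finite hyperplane arrangement such that the volume function is a polynomial of degree at most $d$ on the closure of each cell.*

For rational polytopes, the hyperplanes and polynomials constructed in [7] are rational.

Let $\mathcal V$ be the space of real polynomials in $h$ of degree at most $d$. Its dimension is $\binom{dk}{d}$. We call $p\in\mathcal V$ *realizable* if $p(0)>0$ and $p$ agrees near $0$ with the volume function of some $k$ polytopes. Every nonzero piece of a volume function becomes realizable when the origin is moved into its cell.

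Let $[p]_m$ be the homogeneous part of $p$ of degree $m$. If $p(0)>0$, the Hessian of $p^{1/d}$ at $0$ is a negative multiple of the quadratic form
$$Q_p=\frac{d-1}{2d\,p(0)}\,[p]_1^2-[p]_2 .$$
By Property 2.1, $Q_p$ is positive semidefinite for every realizable $p$. We call $p\in\mathcal V$ *admissible* if $p(0)>0$ and $Q_p$ is positive definite.

The polytopes are in *general position* if, whenever faces $f_i$ of $P_i$ ($i=1,\dots,k$) have a common point, their normal spaces are linearly independent. Here $f_i=P_i$ is allowed. The translations that violate this condition form a closed set contained in finitely many hyperplanes.

We write $\partial_{i,e}$ for the derivative obtained by moving $P_i$ with velocity $e$, also for $i=1$. The next lemma iterates the classical formula for the first variation of volume. For second derivatives of the intersection volume of a body with its translate, compare [13].

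**Lemma 2.2** *Let $P_1,\dots,P_k$ be in general position, with intersection $K$. For distinct indices $i_1,\dots,i_m$ with $m\le d$,*
$$\partial_{i_1,e_1}\cdots\partial_{i_m,e_m}\operatorname{vol}=\sum\frac{(u_1\cdot e_1)\cdots(u_m\cdot e_m)}{|u_1\wedge\dots\wedge u_m|}\operatorname{vol}_{d-m}(R).$$
*The sum is over all choices of facets $F_l$ of $P_{i_l}$, with outer unit normals $u_l$, such that $R=K\cap F_1\cap\dots\cap F_m$ is nonempty. These sets $R$ are distinct $(d-m)$-faces of $K$.*

*Proof.* Near any of its points, $K$ is affinely a product of a linear space and $k$ cones, where the $i$th cone is described by the facets of $P_i$ alone. This gives the last statement. Together with compactness, it also shows that the index set of the sum is locally constant.

We use induction on $m$, starting from $m=0$. When $P_{i_{m+1}}$ moves, the affine hull of $R$ stays fixed. The facets of $R$ that move are the nonempty sets $R\cap F_{m+1}$. Such a facet has normal speed $(u_{m+1}\cdot e_{m+1})/|u'|$, where $u'$ is the component of $u_{m+1}$ parallel to $R$. The derivative of $\operatorname{vol}_{d-m}(R)$ is the sum of the facet volumes times their normal speeds. Since $|u'|\,|u_1\wedge\dots\wedge u_m|=|u_1\wedge\dots\wedge u_{m+1}|$, the formula follows. ∎

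## 3 Realizing Polynomials by Two Polytopes

Our main result is the following converse of Property 2.1.

**Theorem 3.1** *For $k=2$, every admissible polynomial $p$ is realizable. That is, there are polytopes $A$ and $B$ in $\mathbb R^d$ with $\operatorname{vol}(A\cap(B+h))=p(h)$ for all $h$ near $0$.*

Replacing $p$ by $p\pm\epsilon|h|^2$, we see that for $k=2$ the admissible polynomials form exactly the interior of the set of realizable ones, and are dense in it.

In this section we assume $d\ge3$. We let $B$ stick out of $A$ through several facets, in small disjoint caps. Each cap subtracts from the volume a polynomial in one linear form. Corners are cut off for a similar purpose in [16], to realize area polynomials. Pyramidal caps contribute only nonnegative forms in even degrees, so we need a second shape.

In coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and for an integer $\kappa\ge2$, let
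$$D_+=\{|y_i|\le1-z\text{ for all }i\},\qquad D_-=D_+\cap\{y_1+y_2\le1-(\kappa+2)z\}.$$
Put $\tau=1/(2\kappa)$. For $|t|\le\tau$, the section of $D_+$ at $z=-t$ is a cube of side $2(1+t)$. The section of $D_-$ lacks a prism over a right triangle with legs $1-\kappa t$. Hence, for these $t$, the volume of $D_\pm\cap\{z\ge-t\}$ is a rational polynomial $G_\pm(t)$, with
$$G_+'(t)=2^{d-1}(1+t)^{d-1},\qquad G_-'(t)=G_+'(t)-2^{d-4}(1+t)^{d-3}(1-\kappa t)^2 .$$
All coefficients of $G_+$ are positive, and $G_-'(0)>0$. For $2\le j\le d-1$, the coefficient of $t^j$ in $G_-'$ is $-2^{d-4}\binom{d-3}{j-2}\kappa^2+O(\kappa)$. We fix $\kappa$ so large that the coefficients of $t^3,\dots,t^d$ in $G_-$ are negative.

A *cap* is specified by a unit vector $u$ (its direction), a sign $s$, a depth $\lambda>0$ and a stretch $M\ge1$. Its *cap polynomial* is
$$\Gamma(h)=M\lambda^d\,G_s(u\cdot h/\lambda).$$
We first show that sufficiently flat caps fit on one polyhedron.

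**Lemma 3.2** *Let $u_1,\dots,u_n$ be distinct unit vectors and $0<\theta\le1$. There are constants $M_0\ge1$ and $L$ with the following property. For any caps $(u_j,s_j,\lambda_j,M_j)$ with $M_j\ge M_0$, and any $\rho\ge L\max_j\lambda_jM_j^{1/(d-1)}$, there is a polyhedron $T_\rho$ such that:*

*(a) $T_\rho$ is defined by inequalities $\nu\cdot x\le\rho+\beta$, where the pairs $(\nu,\beta)$ do not depend on $\rho$, $\beta\ge0$, and each $\nu$ is within distance $\theta$ of some $u_j$;*

*(b) the sets $T_\rho\cap\{u_j\cdot x\ge\rho-\lambda_j\}$ are pairwise disjoint and lie in the ball $|x|\le2\rho$;*

*(c) for $|h|\le\tau\lambda_j$, the volume of $T_\rho\cap\{u_j\cdot(x+h)\ge\rho\}$ is $\Gamma_j(h)$.*

*If the caps and $\rho$ are rational, so is $T_\rho$.*

*Proof.* Let $m_j=M_j^{1/(d-1)}$. Stretch $D_{s_j}$ by $\lfloor m_j\rfloor$ in the coordinates $y_2,\dots,y_{d-1}$, and by $M_j/\lfloor m_j\rfloor^{d-2}$ in $y_1$. These factors have product $M_j$ and lie between $m_j/2$ and $2^{d-2}m_j$. Then dilate by $\lambda_j$, take the positive $z$-direction to $u_j$ by a reflection or the identity, and translate by $\rho u_j$. Call the result $D_j$, and put $T_\rho=\bigcap_jD_j$. All these steps preserve rationality.

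The inequalities of $D_j$ have the form $(u_j+a)\cdot x\le\rho+\beta$, with $a\perp u_j$, $|a|\le2/m_j$ and $\beta>0$. The set $E_j=D_j\cap\{u_j\cdot x\ge\rho-\lambda_j\}$ lies within distance $c_d\lambda_jm_j$ of $\rho u_j$, where $c_d\ge1$ depends only on $d$.

Choose $0<\gamma\le\theta$ with $u_i\cdot u_j\le1-4\gamma$ for all $i\ne j$. Put $M_0=(2/\gamma)^{d-1}$ and $L=c_d/\gamma$. Then $|a|\le\gamma$, which gives (a).

A point $x\in E_j$ satisfies $|x-\rho u_j|\le\gamma\rho$. Hence $|x|\le2\rho$, and $u_i\cdot x\le\rho-3\gamma\rho$ for $i\ne j$. Since $\lambda_i\le\gamma\rho$, we have $x\notin E_i$. Since $|a\cdot x|\le2\gamma\rho$, we have $x\in D_i$. Thus the sets in (b) are exactly the $E_j$, and they are disjoint. Statement (c) now follows from the definition of $G_\pm$. ∎

Next we show that small flat caps can add up to a prescribed polynomial. The point is to use much shallower caps for each successive degree. We write $\equiv$ for equality of polynomials up to an additive constant.

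**Lemma 3.3** *Let $N\subseteq\mathbb R^d$ be a nonempty open convex cone, possibly $\mathbb R^d$. Let $f,g$ be polynomials on $\mathbb R^d$ of degree at most $d$. Suppose that $[f]_1=0$, that $\nabla g(0)\in N$, and that $[f]_2$ is interior to the convex cone generated by the forms $(u\cdot h)^2$, $u\in N$.*

*Then there are distinct rational unit vectors $u_1,\dots,u_n\in N$, avoiding any prescribed finite set, and a constant $c$ with the following property. For every $M_0\ge1$ and all sufficiently small $\delta>0$, there are caps with these directions and rational depths such that*
$$M_j>M_0,\qquad M_j\lambda_j^{d-1}<c\delta, \tag{1}$$
*the $\Gamma_j$ span the polynomials of degree at most $d$ modulo constants, and $\sum_j\Gamma_j\equiv f+\delta g$.*

*Proof.* We say that finitely many vectors *surround* a point if the point is interior to the convex cone they generate. Equivalently, they span the space and the point is a combination of them with all coefficients positive. This is stable under small perturbations of the vectors and of the point. An interior point of the cone generated by any set is surrounded by a finite subset.

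For $m=1,\dots,d$ we choose a finite set $U_m$ of signed directions in $N$, and put $\phi_u=[G_s(u\cdot h)]_m$ for $u\in U_m$ with sign $s$. We require these forms to surround $[g]_1$ if $m=1$, to surround $[f]_2$ if $m=2$, and to surround $0$ if $m\ge3$. For $m\le2$ the hypotheses allow this with the sign $+$. For $m\ge3$, the powers $(u\cdot h)^m$ with $u$ in an open set span all forms of degree $m$. We take a basis of such powers and use each direction with both signs. After a small perturbation, all directions are distinct, rational and outside the prescribed set.

The caps of $U_m$ get a common depth $\mu_m$ and stretches $M_u=w_u\mu_m^{m-d}$, where the weights $w_u$ are to be found. Then $[\Gamma_u]_l$ is $w_u\mu_m^{m-l}$ times a fixed form, and $[\Gamma_u]_m=w_u\phi_u$. Consider the following linear system in the weights:
$$\sum_{u\in U_1\cup\dots\cup U_m}[\Gamma_u]_l=[f+\delta g]_l\qquad(l=1,\dots,m). \tag{$S_m$}$$
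We choose the depths one by one, so that $(S_m)$ has full row rank and has a solution satisfying (1). The case $m=d$ is the lemma.

For $m=1$, write $[g]_1=\sum\alpha_u\phi_u$ with all $\alpha_u>0$, and fix $c>\max\alpha_u$. Take $w_u=\delta\alpha_u$ and a rational $\mu_1\in[\delta^{2/3},2\delta^{2/3}]$. Then $M_u\mu_1^{d-1}=\delta\alpha_u$. Since $d\ge3$, we have $M_u\ge\alpha_u\delta^{-1/3}/4$ for small $\delta$, so (1) holds. The quadratic parts of these caps are $O(\delta^{1/3})$. Hence, for small $\delta$, the forms $\phi_u$, $u\in U_2$, surround $[f+\delta g]_2-\sum_{u\in U_1}[\Gamma_u]_2$. We now fix $\delta$.

Let $m\ge2$, and suppose that $\mu_1,\dots,\mu_{m-1}$ are chosen. The matrix of $(S_m)$ is polynomial in $\mu_m$. At $\mu_m=0$, the new columns vanish in degrees below $m$ and equal $\phi_u$ in degree $m$. So the matrix has full row rank, and the solution of $(S_{m-1})$ extends to a solution with positive new weights. If $m\ge3$, we make the new weights exceed $M_0$ by adding a positive relation among the $\phi_u$.

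For small $\mu_m>0$ the rank stays full, and there are solutions converging to this one as $\mu_m\to0$. The old caps continue to satisfy the strict inequalities (1). For the new caps, $M_u\mu_m^{d-1}=w_u\mu_m^{m-1}\to0$. Moreover $M_u\to\infty$ if $m=2$, and $M_u\ge w_u>M_0$ if $m\ge3$. Thus any sufficiently small rational $\mu_m>0$ works. ∎

*Proof (of Theorem 3.1 for $d\ge3$).* Let $V=p(0)$. In both cases below, we first obtain directions and $c$ from Lemma 3.3, then $M_0$ and $L$ from Lemma 3.2, and finally the caps for a small $\delta$. The polyhedron $T_\rho$ is then defined for all
$$\rho\ge\rho_0=L(c\delta)^{1/(d-1)}.$$
We put $A_\rho=\{x\mid u_j\cdot x\le\rho\text{ for all }j\}$.

*Case 1: $[p]_1=0$.* Take $N=\mathbb R^d$, $f=-p$, $g=0$ and $\theta=1$. Lemma 3.3 applies because $[f]_2=Q_p$ is positive definite. The linear parts of the $\Gamma_j$ are positive multiples of $u_j\cdot h$. They span and sum to zero, so $A_\rho=\rho A_1$ is bounded. By (b), $T_\rho$ is bounded too. By (b) and (c), for small $h$,
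$$\operatorname{vol}\bigl(A_\rho\cap(T_\rho+h)\bigr)=\operatorname{vol}(T_\rho)-\sum_j\Gamma_j(h)\equiv p(h).$$
The value at $h=0$ is continuous in $\rho$. It is at most $\rho^d\operatorname{vol}(A_1)$, and by (a) it is at least the volume of a ball of radius $\rho/2$. If $\delta$ is small, it therefore equals $V$ for some $\rho\ge\rho_0$.

*Case 2: $[p]_1\ne0$.* Write $[p]_1=-dV\,b\cdot h$, and put $g=(1-b\cdot h)^d$ and $f=Vg-p$. Then $[f]_1=0$ and $[f]_2=Q_p$. We realize $Vg$ by a cone and a halfspace, and place the caps near the apex.

Choose vectors $v_i$ such that the forms $(v_i\cdot h)^2$ surround $Q_p$, and fix a unit vector $e\perp b$. After perturbing the $v_i$ and changing their signs, we have $v_i\cdot e<0$. Take a $(d-1)$-simplex $Z$ in the hyperplane $b\cdot x=1$ such that $\operatorname{conv}(\{0\}\cup Z)$ has volume $V$. Translating $Z$ in direction $e$ preserves this volume, so we may assume that every $v_i\cdot x$ is negative on $Z$. Let $C$ be the cone over $Z$, and let
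$$N=\{u\mid u\cdot x<0\text{ for all }x\in Z\}.$$
This cone contains the $v_i$ and $\nabla g(0)=-db$. So Lemma 3.3 provides directions $u_j\in N$.

By dilating $Z$ about its centroid, we obtain a cone $C_\delta\supseteq C$ with $\operatorname{vol}(C_\delta\cap\{b\cdot x\le1\})=V+\delta$. Choose $\theta\in(0,1]$ such that $u_j\cdot x\le-2\theta|x|$ on $C_\delta$, for all $j$ and all small $\delta$. We use this $\theta$ in Lemma 3.2. Fix $x_0$ such that $C$ contains the ball of radius $2$ about $x_0$, and put
$$R_\rho=C_\delta\setminus\bigl((A_\rho\cap T_\rho)+\rho x_0\bigr).$$

If $x\in C_\delta$ and $|x|\ge2\rho|x_0|/\theta$, then $\nu\cdot(x-\rho x_0)\le0$ for every $\nu$ within $\theta$ of some $u_j$. By (a), such an $x$ is not in $R_\rho$. On the other hand, $x_0+2u_1\in C$ gives $u_1\cdot x_0\le-2$, so $R_\rho$ contains every $x\in C$ with $|x|<\rho$. Consequently
$$c_1\rho^d\le\operatorname{vol}(R_\rho)\le c_2\rho^d,$$
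with positive constants independent of $\delta$. This volume is continuous in $\rho$, and $\rho_0^d=O(\delta^{d/(d-1)})=o(\delta)$. For small $\delta$, there is therefore a $\rho\ge\rho_0$ with $\operatorname{vol}(R_\rho)=\delta$, and $\rho=O(\delta^{1/d})$. With this $\rho$, let
$$A=\{b\cdot x\le1\}\cap(A_\rho+\rho x_0),\qquad B=C_\delta\cap(T_\rho+\rho x_0).$$

For small $h$, the simplex $C_\delta\cap\{b\cdot x\le1-b\cdot h\}$ has volume $(V+\delta)g(h)$. We obtain $(A-h)\cap B$ from it by removing the fixed set $C_\delta\setminus B\subseteq R_\rho$ and, up to their bases, the caps of (c) translated by $\rho x_0$. By (b), these caps are disjoint and lie in $C$. All removed sets lie within distance $O(\rho)$ of the origin, hence inside the simplex when $\delta$ is small. Therefore
$$\operatorname{vol}(A\cap(B+h))\equiv(V+\delta)g-(f+\delta g)=p .$$
At $h=0$ the left side is $V+\delta-\operatorname{vol}(R_\rho)=V$. This completes the proof. ∎

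## 4 Construction for the Two Dimensional Case

In the plane, the quadratic part of a cap polynomial does not shrink with the cap, so we use a direct construction. For two polygons we have $\partial_{1,e}=-\partial_{2,e}$ on the volume function. In general position, Lemma 2.2 then shows that this function is a polynomial $p$ near $0$, with
$$[p]_2(h)=-\frac12\sum\frac{(u\cdot h)(u'\cdot h)}{|\det(u,u')|}. \tag{2}$$
The sum is over the crossings of the two boundaries, and $u,u'$ are outer normals of the crossing edges, of any length.

*Proof (of Theorem 3.1 for $d=2$).* Write $h=(\xi,\eta)$. Linear changes of variables with determinant $\pm1$ preserve both admissibility and realizability.

If $[p]_1=0$, we may assume $p=V-c(\xi^2+\eta^2)$ with $c>0$. For $0<\sigma<1$, take the rhombi
$$|x|+\sigma|y|\le1+\sigma\qquad\text{and}\qquad\sigma|x|+|y|\le1+\sigma .$$
Their boundaries cross at $(\pm1,\pm1)$. The linear part vanishes by symmetry, and (2) gives the quadratic part $-\frac{2\sigma}{1-\sigma^2}(\xi^2+\eta^2)$. We choose $\sigma$ to match $c$. A common dilation then matches $V$ without changing (2).

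If $[p]_1\ne0$, we may assume $[p]_1=\eta$. The coefficient of $\xi^2$ is then negative, and a shear brings $p$ to the form
$$p=V+\eta+\beta\eta^2-\alpha\xi^2,\qquad\alpha>0,\quad4V\beta<1 .$$
For $t>0$ and numbers with $a_1+b_1>0$ and $a_2+b_2>0$, let
$$A=\{-b_1y\le x\le1+b_2y,\ y\ge-t\},\qquad B=\{a_1y\le x\le1-a_2y,\ y\le t\}.$$
The boundaries meet only at $(0,0)$ and $(1,0)$, where they cross. The upper boundary of $A\cap B$ belongs to $B$, so the linear part of the volume function is $\eta$. By (2), the quadratic part is
$$-\frac{(\xi-a_1\eta)(\xi+b_1\eta)}{2(a_1+b_1)}-\frac{(\xi+a_2\eta)(\xi-b_2\eta)}{2(a_2+b_2)} .$$
It equals $\beta\eta^2-\alpha\xi^2$ for the following choices.

1. If $4\alpha\beta\le1$, take real $a,b$ with $a+b=1/\alpha$ and $ab=\beta/\alpha$. Put $a_1=a_2=a$ and $b_1=b_2=b$.
2. If $4\alpha\beta>1$, take positive $a,b$ with $a+b=4\beta$ and $ab=\beta/\alpha$. Put $a_1=b_1=a$ and $a_2=b_2=b$.

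As $t$ runs from $0$ to $\infty$, the area of $A\cap B$ grows continuously from $0$. In both cases its limit is $1/(4\beta)$ if $\beta>0$, and it is $\infty$ if $\beta\le0$. Since $4V\beta<1$, some $t$ gives the area $V$. ∎

## 5 Obstructions for Three or More Polytopes

For a set $I=\{i_1<\dots<i_d\}\subseteq\{2,\dots,k\}$, let $\Delta_I$ be the determinant of the $d\times d$ matrix of operators whose $l$th column is the gradient with respect to $h_{i_l}$. For $p\in\mathcal V$, the constant $\Delta_Ip$ is an alternating sum of $d!$ coefficients of $p$. For $d=2$ and $k=3$, it is the difference considered in the introduction.

**Theorem 5.1** *If $p$ is realizable, then every $\Delta_Ip$ is an integer.*

*Proof.* Since $\Delta_Ip$ is constant, we may compute it at a small translation in general position. Lemma 2.2 with $m=d$ gives
$$\Delta_Ip=\sum\frac{\det(u_1,\dots,u_d)}{|\det(u_1,\dots,u_d)|},$$
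and each term is $\pm1$. ∎

Thus $\Delta_Ip$ is a signed count of the vertices lying on the boundaries of all $P_i$, $i\in I$, like the count in the oriented form of Sperner's lemma. The next theorem shows that there are no other equations.

**Theorem 5.2** *For any integers $z_I$, the realizable polynomials have nonempty interior in the affine space $\{p\in\mathcal V\mid\Delta_Ip=z_I\text{ for all }I\}$. This space has dimension $\binom{dk}{d}-\binom{k-1}{d}$, and it is all of $\mathcal V$ if $k\le d$.*

We need some notation for the proof. Let $\mathcal V_0$ be the common kernel of the $\Delta_I$. Color the facets of a simple polytope $K$ by $1,\dots,k$, and let $P_i$ be the intersection of the halfspaces of color $i$. Near $0$, the volume function is a realizable polynomial $p_K$.

A *truncation* cuts off one vertex by a hyperplane strictly separating it from the other vertices, and colors the new facet. Write the removed simplex as $\{a_l\cdot x\le\beta_l,\ l=0,\dots,d\}$, scaled so that $\sum a_l=0$, where $l=0$ is the new hyperplane. Let $\chi_l$ be the colors, and let $\lambda=\sum\beta_l$. The truncation decreases $p_K$ by
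$$\frac{\bigl(\lambda+\sum_{l=0}^da_l\cdot h_{\chi_l}\bigr)^d}{d!\,|\det(a_1,\dots,a_d)|}. \tag{3}$$

A vertex is *plain* if all its facets have color $1$. A *carving* at a plain vertex is a sequence of truncations, the first at that vertex and each later one at a vertex just created. The polynomial it removes depends only on the facets at the plain vertex and on the new hyperplanes. It is a smooth function of the new hyperplanes, which can be perturbed freely. We call the image of the differential of this function the *tangent space* of the carving. By Theorem 5.1, it lies in $\mathcal V_0$.

By always truncating a vertex that lies on all the new facets, we reach after $d$ steps a vertex whose $d$ facets are all new, with any prescribed colors. We call this a *full* carving.

**Lemma 5.3** *The tangent spaces of the carvings at any plain vertex span $\mathcal V_0$.*

*Proof.* Let $\Lambda$ be a linear functional on $\mathcal V$ that vanishes on all these spaces. Take a full carving with colors $\chi_1,\dots,\chi_d$, and extend it by truncating its final vertex with color $1$. For both carvings, the value of $\Lambda$ on the removed polynomial is constant under small perturbations. The same then holds for their difference (3). Hence, for a constant $\gamma$,
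$$\Lambda\Bigl(\bigl(\lambda+\textstyle\sum_{l=1}^da_l\cdot h_{\chi_l}\bigr)^d\Bigr)=\gamma\det(a_1,\dots,a_d). \tag{4}$$
This holds on an open set of $(\lambda,a_1,\dots,a_d)$, and therefore identically.

Define $\hat\Lambda(\lambda,y_2,\dots,y_k)=\Lambda\bigl((\lambda+\sum_iy_i\cdot h_i)^d\bigr)$. This form of degree $d$ determines $\Lambda$. If $k\le d$, use the colors $2,\dots,k,1,\dots,1$. The left side of (4) does not involve $a_d$, so $\gamma=0$ and $\Lambda=0$.

If $k>d$, use the elements of a set $I$ as colors. By (4), the terms of $\hat\Lambda$ involving only $\lambda$ and the $y_i$, $i\in I$, add up to $\gamma_I\det(y_i)_{i\in I}$. Every monomial of $\hat\Lambda$ involves at most $d$ of the vectors $y_i$. Hence $\hat\Lambda=\sum_I\gamma_I\det(y_i)_{i\in I}$. Since $\hat\Delta_I=d!\det(y_i)_{i\in I}$, the functional $\Lambda$ is a combination of the $\Delta_I$, and it vanishes on $\mathcal V_0$. ∎

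*Proof (of Theorem 5.2).* The $\Delta_I$ involve disjoint sets of coefficients, which gives the dimension.

Start with a simplex whose facets have color $1$. Truncating a plain vertex with color $1$ creates $d\ge2$ plain vertices. We carve at one of them and keep another for the next round. In this way we make any number of carvings whose removed polynomials depend on disjoint sets of parameters. By Lemma 5.3, we can choose finitely many whose tangent spaces have sum $\mathcal V_0$.

Now consider a further full carving whose colors are the elements of $I$. Only its last simplex involves $d$ different vectors $h_i$, $i\ge2$. By (3), it changes $\Delta_Ip_K$ by $\pm1$ and leaves the other $\Delta_Jp_K$ unchanged. Exchanging two colors reverses the sign. So finitely many further carvings give $\Delta_Ip_K=z_I$ for all $I$.

As a function of all carving hyperplanes, $p_K$ is now a submersion into the given affine space. Its image contains an open set. ∎

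There is also a new inequality, which is present as soon as $k\ge3$.

**Lemma 5.4** *Let $P_1,\dots,P_k$ be in general position, with intersection $K$. For $i\ne j$ and every $e\in K-K$,*
$$\partial_{i,e}\partial_{j,e}\operatorname{vol}\ge-d(d-1)\operatorname{vol}(K).$$

*Proof.* Write $e=x^+-x^-$ with $x^\pm\in K$. A negative term in Lemma 2.2 comes from a $(d-2)$-face $R$ whose two normals satisfy $u\cdot e=a>0$ and $u'\cdot e=-b<0$. Let $s(x),s'(x)\ge0$ be the distances from $x\in K$ to the two facet hyperplanes. Then $s(x^-)=s(x^+)+a$ and $s'(x^+)=s'(x^-)+b$. The polytope $J_R=\operatorname{conv}(R\cup\{x^-,x^+\})\subseteq K$ has volume
$$\frac{\operatorname{vol}_{d-2}(R)}{d(d-1)}\cdot\frac{s(x^-)s'(x^+)-s(x^+)s'(x^-)}{|u\wedge u'|}\ \ge\ \frac{\operatorname{vol}_{d-2}(R)}{d(d-1)}\cdot\frac{ab}{|u\wedge u'|}.$$
Thus the term of $R$ is at least $-d(d-1)\operatorname{vol}(J_R)$.

It remains to see that the $J_R$ have disjoint interiors. Let $\pi$ be the projection along $e$. The vector $bu+au'$ is orthogonal to $e$, and its maximum over $K$ is attained exactly on $R$. So distinct faces $R$ project onto distinct facets of $\pi K$. The sets $\pi J_R$ are the pyramids over these facets with the common apex $\pi x^+\in\pi K$, and such pyramids have disjoint interiors. ∎

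Let $\omega_d$ be the volume of the unit ball. We obtain a condition on the polynomial alone.

**Theorem 5.5** *Let $k\ge3$, let $p$ be realizable, and let $2\le i<j\le k$. Define a symmetric matrix $S$ by $e^TSe=\partial_{i,e}\partial_{j,e}p(0)$. If $S$ is negative definite, then*
$$|\det S|\le\omega_d^2\Bigl(\frac{d(d-1)}4\Bigr)^dp(0)^{d-2}.$$

*Proof.* By continuity we may assume general position. Let $V=p(0)$. By Lemma 5.4, $K-K$ lies in the ellipsoid $\{e\mid-e^TSe\le d(d-1)V\}$. With the Brunn–Minkowski inequality, this gives
$$2^dV\le\operatorname{vol}(K-K)\le\omega_d\,\bigl(d(d-1)V\bigr)^{d/2}\,|\det S|^{-1/2},$$
and the claim follows. ∎

**Corollary 5.6** *For all $d\ge2$ and $k\ge3$, there is an admissible polynomial with all $\Delta_Ip=0$ that is not even a limit of realizable polynomials. Hence the statement of Theorem 3.1 holds only for $k=2$.*

*Proof.* Take $p=1-t(|h|^2+h_2\cdot h_3)$ with $t>0$. It is admissible, and all $\Delta_Ip$ vanish. For $(i,j)=(2,3)$, the matrix $S$ is $-t$ times the identity. If $t$ is large, then $p$ and all nearby polynomials violate Theorem 5.5. ∎

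## 6 Algebraic Degree of the Maximum Volume

In this section we apply the construction of Section 3 to the maximization problem.

**Theorem 6.1** *The maximum of the volume function of $k$ rational polytopes in $\mathbb R^d$ is an algebraic number of degree at most $(d-1)^{d(k-1)}$. This degree is attained for all $d,k\ge2$. For $d\ge3$, it is attained by an instance with a unique optimal translation in which the minimal polynomial of the maximum has Galois group $(\mathfrak S_n)^{k-1}$, where $n=(d-1)^d$.*

Let $W$ be the space of polynomials on $\mathbb R^d$ of degree at most $d$ without constant term.

**Lemma 6.2** *Let $d\ge3$. There are $\epsilon>0$ and a neighborhood $\mathcal N$ of $|x|^2$ in $W$ with the following property. For any rational $q_2,\dots,q_k\in\mathcal N$, there are rational polytopes and a rational $V>0$ such that $\operatorname{vol}(h)=V-\sum_iq_i(h_i)$ whenever all $|h_i|\le\epsilon$.*

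*Proof.* Apply Lemma 3.3 once for each $i=2,\dots,k$, with $N=\mathbb R^d$, $f=|x|^2$, $g=0$ and disjoint groups of directions. Take $M_0$ from Lemma 3.2 for the union of the groups and $\theta=1$. Fix a small $\delta$ and the resulting depths.

Within one group, $\sum\Gamma_j$ modulo constants is a surjective rational linear function of the stretches. It takes the value $f$ in the open set where all $M_j>M_0$. So for rational $q_i$ near $f$, there are rational stretches $M_j>M_0$ in group $i$ with $\sum\Gamma_j(-x)\equiv q_i(x)$.

For a large rational $\rho$, let $P_1=T_\rho$, and let $P_i$ be defined by the inequalities $u_j\cdot x\le\rho$ of group $i$. These polyhedra are bounded, as in Case 1 of Section 3. By (b) and (c) of Lemma 3.2, the claim holds with $\epsilon=\tau\min_j\lambda_j$. ∎

The following fact about generic polynomials is of a standard kind. We include a proof by the method of Harris [9].

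**Lemma 6.3** *For $d\ge3$, a generic $q\in W\otimes\mathbb C$ has $n=(d-1)^d$ critical points. Their critical values are distinct, and their monodromy group is $\mathfrak S_n$.*

*Proof.* The variety $X=\{(q,x)\mid\nabla q(x)=0\}$ is a vector bundle over $\mathbb C^d$, so it is smooth and irreducible. By Bézout's theorem, it is finite of degree $n$ over the set of $q$ for which $[q]_d$ is a nonsingular form.

A polynomial of degree at most three can have arbitrary values and gradients at two distinct points. Hence the triples $(q,x,y)$ with distinct critical points $x,y$ form a vector bundle over the pairs $(x,y)$. This variety is irreducible of dimension $\dim W$, and $q(x)-q(y)$ does not vanish identically on it. So the monodromy group is doubly transitive, and the critical values are generically distinct.

Take $q=x_2^2+\dots+x_d^2+r$, where $r$ is generic with terms of degrees $3,\dots,d$. Then $[q]_d$ is nonsingular, and $0$ is a critical point of multiplicity two. At any $x\ne0$, the vector $\nabla r(x)$ can be prescribed arbitrarily, so by Sard's theorem all other critical points are nondegenerate. Since $X$ is smooth, the local monodromy near $q$ exchanges the two critical points near $0$ and fixes the others. A doubly transitive group containing a transposition is the symmetric group. ∎

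*Proof (of Theorem 6.1).* The maximum is attained in the relative interior of some face of the arrangement in Property 2.1. It is therefore a critical value of a rational polynomial of degree at most $d$ on a rational affine space of dimension $m\le d(k-1)$. By Bézout's inequality [8, Example 8.3.1], the complex critical set has at most $(d-1)^m$ irreducible components. The polynomial is constant on each component, and the set of critical values is invariant under the automorphisms of $\mathbb C$. This proves the upper bound, which is $1$ for $d=2$.

Let $d\ge3$, and take the polytopes of Lemma 6.2. If $\mathcal N$ is small, each $q_i$ is strictly convex on the ball $|x|\le\epsilon$ and attains its minimum over this ball in the interior. So the volume function has a positive strict local maximum. By concavity, this is its unique global maximizer. The maximum is $V$ minus a sum of critical values, one from each $q_i$.

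For independent generic $q_i$, the $n^{k-1}$ such sums are distinct, as we see by scaling the $q_i$ by very different factors. They are the roots of a polynomial whose coefficients are rational functions over $\mathbb Q$ of the coefficients of the $q_i$. Its Galois group is contained in $(\mathfrak S_n)^{k-1}$ and contains the monodromy group. By Lemma 6.3 it equals $(\mathfrak S_n)^{k-1}$, which is transitive on the roots.

By Hilbert's irreducibility theorem [12, Chapter 9], the rational specializations that keep the roots distinct and preserve the Galois group are dense in the real topology. We choose one in $\mathcal N^{k-1}$. ∎

For $d=3$ and $k=2$ the group is $\mathfrak S_8$, which is not solvable. The maximum is a rational polynomial in the coordinates of the optimal translation. Thus we obtain the following.

**Corollary 6.4** *There are two rational polytopes in $\mathbb R^3$ for which neither the maximum intersection volume nor the optimal translation vector is expressible by radicals.*

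## 7 Conclusion

We have studied which polynomials occur as pieces of the intersection volume of translated polytopes. For two polytopes, every polynomial of degree at most $d$ occurs near any point where it is positive and its $d$th root has negative definite Hessian. For more polytopes this fails, and we determined all equations on the coefficients and found a further inequality. We also obtained the exact worst-case algebraic degree of the maximum for rational input.

Two questions remain open. For two polytopes, we have not decided which polynomials with singular semidefinite $Q_p$ are realizable. For three or more, we do not know a complete system of inequalities, even for three polygons.
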